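# The Solution Mappings of Acyclic Parametric Generalized Vector Equilibrium Problems over Compact Metrizable Parameter Spaces

Claude

*Autonomous unpublished manuscript*

We study the efficient solution mapping $\Gamma$ of a parametric generalized vector equilibrium problem in $\mathbb R^n$, under standard continuity, compactness, and convexity assumptions and without monotonicity. The problem is called $r$-acyclic if the multipliers satisfying the equilibrium condition on the diagonal form nonempty sets with no reduced rational cohomology up to degree $r$. For $n\ge3$ and a compact metrizable parameter space, we determine, for every $r$, exactly which sets occur as the graph of $\Gamma$. For $r\le n-2$, all compact sets occur. For $n-1\le r\le 2n-4$, the graphs are the compact sets having a linking class. For $r\ge 2n-3$, they are those having a linking class with square zero. We also remove three minimax hypotheses from a theorem of Lin, Cheng, and Lee (2012), show that its connectedness assertion is false, and prove substitutes for it.

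## 1. Introduction and Preliminaries

The work on solution sets of vector equilibrium problems that concerns us falls into four groups. First, semicontinuity with respect to parameters is treated in [1–4]. Second, connectedness is obtained under monotonicity in [5]. Third, existence with acyclic values in place of convex ones goes back to Eilenberg and Montgomery [6]; see [7] for vector problems. Fourth, components which survive perturbations were found by Kinoshita [8] for fixed points; see [9] for vector problems.

Lin, Cheng, and Lee [1] consider a problem with a set-valued operator and a variable cone. Their Theorem 2.1 states that the weak solution mapping $\Gamma_w$ is upper semicontinuous with nonempty compact values. Their Theorem 3.1 asserts the same for $\Gamma$, together with connectedness of the values, under further convexity and minimax conditions. They also ask about lower semicontinuity.

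More is known for fixed points. Browder [10] and Solan and Solan [11] find connected sets of fixed points that cover the parameter space. Dold's transfer [12] shows that the cohomology of the parameter space injects into that of the fixed point set, and Schick et al. [13] study the related spanning property of correspondences. These are necessary conditions on a solution graph. In the converse direction, Robbins [14] realizes every nonempty closed subset of a ball as a fixed point set, without parameters.

Our main result, Theorem 3.2, gives conditions that are both necessary and sufficient, for $n\geq3$, every compact metrizable parameter space, and every degree of acyclicity. The class of solution graphs changes exactly once as $r$ increases if $n$ is even. If $n$ is odd, it can change twice. We know of no earlier classification of this kind.

The necessity part uses the Vietoris–Begle method of [6]. That acyclicity in low degrees suffices for existence in finite dimensions is a known principle; see Bárány and Karasev [15, Section 5]. Our principal contribution is the converse. Its simplex-by-simplex construction is inspired by the resolutions of cohomological dimension theory [16, 17].

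We now fix the notation. Let $X=\mathbb R^n$ with $n\geq 1$, let $Y,Z$ be real Hausdorff topological vector spaces, and let $P$ be a nonempty Hausdorff space. In [1], $P=\Delta_1\times\Delta_2$ and $p=(\xi,\eta)$. Let $K:P\to2^X$, $\mathcal K=\bigcup_pK(p)$, $T:\mathcal K\to2^Z$, and $f:P\times Z\times\mathcal K\times\mathcal K\to Y$. For $x\in\mathcal K$, let $C(x)\subset Y$ be a proper closed convex cone with nonempty interior. Put
$$R(p,s,x)=\{y\in K(p):f(p,s,x,y)\in-\operatorname{int}C(x)\}.\tag{1.1}$$
The sets of weak efficient solutions and of efficient solutions are
$$\begin{aligned}\Gamma_w(p)&=\Big\{x\in K(p):\bigcap_{s\in T(x)}R(p,s,x)=\emptyset\Big\},\\ \Gamma(p)&=\{x\in K(p):R(p,s,x)=\emptyset\text{ for some }s\in T(x)\}.\end{aligned}\tag{1.2}$$
By a *problem* we always mean data satisfying the following conditions:

- (A1) $K$ is continuous with nonempty compact convex values;
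- (A2) $T$ is upper semicontinuous with nonempty compact values;
- (A3) $\{(p,s,x,y):f(p,s,x,y)\in-\operatorname{int}C(x)\}$ is open in $P\times Z\times\mathcal K\times\mathcal K$;
- (A4) $R(p,s,x)$ is convex whenever $x\in K(p)$ and $s\in T(x)$.

For $x\in K(p)$, define the compact set
$$D(p,x)=\{s\in T(x):f(p,s,x,x)\notin-\operatorname{int}C(x)\}.\tag{1.3}$$
The hypotheses of [1, Theorem 2.1] imply (A1)–(A4) and $D(p,x)\neq\emptyset$.

Let $\Pi(p,x)$ be the point of $K(p)$ nearest to $x$. By (A1) and Berge's maximum theorem, $\Pi$ is continuous. Hence (A3) gives
$$y_0\in R(p_0,s_0,x_0)\ \Longrightarrow\ \Pi(p,y_0)\in R(p,s,x)\ \text{ for all }(p,s,x)\text{ near }(p_0,s_0,x_0).\tag{1.4}$$

We write $H^*$ for Čech cohomology with rational coefficients. For $r\in\{-1,0,1,\dots,\infty\}$, a compact space is *$r$-acyclic* if it is nonempty and its reduced cohomology vanishes in all degrees $j\le r$. A problem is *$r$-acyclic* if every set $D(p,x)$ is. We use two classical results.

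*Vietoris–Begle theorem* [18, Theorem 6.9.15]. A closed continuous surjection of paracompact Hausdorff spaces with $r$-acyclic fibers induces an isomorphism on $H^j$ for $j\le r$ and a monomorphism for $j=r+1$.

*Borsuk's homotopy extension theorem.* If a map from a closed subset of a metrizable space into an absolute neighborhood retract (ANR) is homotopic to a map that extends over the whole space, then it also extends. Locally finite simplicial complexes and finite CW complexes are ANRs.

Finally, suppose that $P$ is compact and metrizable and that $S\subset P\times X$ is compact. Choose a closed ball $B$ centered at $0$ with $S\subset P\times\operatorname{int}B$, and put
$$\Sigma=\partial B,\qquad O=(P\times B)\setminus S,\qquad \rho:P\times\Sigma\to\Sigma,\quad\rho(p,x)=x.\tag{1.5}$$
Let $\sigma\in H^{n-1}(\Sigma)$ be the orientation class; for $n=1$, take the function with values $0$ and $1$. A *linking class* of $S$ is a class
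$$\omega\in H^{n-1}(O)\quad\text{such that}\quad\omega|_{P\times\Sigma}=\rho^*\sigma.\tag{1.6}$$
We call $S$ *linked* if it has a linking class. We say that $S$ has the *extension property* if $\rho$ extends to a continuous map $v:O\to\Sigma$. In that case $v^*\sigma$ is a linking class. A radial homeomorphism fixing $S$ shows that these notions do not depend on $B$.

A linked set meets every fiber $\{p\}\times B$, because $\sigma$ does not extend over $B$. Every compact superset of a linked set is linked.

## 2. A Characterization for $\Gamma_w(p)$

Weak solutions need only the familiar partition of unity argument. We record the result for comparison with Section 3.

**Theorem 2.1.** *Consider a problem in which every $D(p,x)$ is nonempty. Then*

1. *$\Gamma_w$ is upper semicontinuous with nonempty compact values;*
2. *the graph of $\Gamma_w$ over any nonempty compact metrizable $P_0\subset P$ has the extension property.*

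*Conversely, if $P$ is compact and metrizable, every compact $S\subset P\times X$ with the extension property is the graph of $\Gamma_w=\Gamma$ for a problem with $T(x)=D(p,x)=\{0\}$.*

*Proof.* Let $x_0\in K(p_0)\setminus\Gamma_w(p_0)$, and choose $y_0\in\bigcap_{s\in T(x_0)}R(p_0,s,x_0)$. By (1.4) and (A2),
$$\Pi(p,y_0)\in\bigcap_{s\in T(x)}R(p,s,x)\tag{2.1}$$
for all $(p,x)$ near $(p_0,x_0)$ in the graph of $K$. Thus $\Gamma_w$ has closed graph. Since $\Gamma_w\subset K$, it is upper semicontinuous with compact values.

Let $S$ be its graph over $P_0$, and choose $B$ with $K(P_0)\subset\operatorname{int}B$. For $(p,x)\in O$, consider the convex set that equals $\bigcap_{s\in T(x)}R(p,s,x)$ if $x\in K(p)$ and equals $K(p)$ otherwise. By (2.1) and the closedness of the graph of $K$, these sets have local continuous selections of the form $\Pi(p,y_0)$. A partition of unity gives a continuous selection $y$ on $O$.

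We have $y(p,x)\ne x$. This is clear if $x\notin K(p)$, and otherwise it follows from $D(p,x)\ne\emptyset$. Let $v(p,x)$ be the radial projection of $x-y(p,x)$ onto $\Sigma$. On $P_0\times\Sigma$, the nonzero vectors $x-ty(p,x)$, $0\le t\le1$, give a homotopy from $\rho$ to $v$. Borsuk's theorem proves (2). Taking $P_0=\{p\}$ shows that $\Gamma_w(p)\neq\emptyset$.

For the converse, let $v:O\to\Sigma$ extend $\rho$. Define the continuous map $g$ by $g(p,x)=\operatorname{dist}((p,x),S)\,v(p,x)$ on $O$ and $g=0$ on $S$. Take
$$K\equiv B,\quad T\equiv\{0\},\quad C\equiv[0,\infty),\quad f(p,s,x,y)=\langle g(p,x),y-x\rangle.\tag{2.2}$$
All points of $S$ are solutions. A solution $(p,x)\in O$ would satisfy $x=-v(p,x)\in\Sigma$, whereas $v(p,x)=x$ on $P\times\Sigma$. □

## 3. A Characterization for $\Gamma(p)$

In this section we first derive properties of $\Gamma$, and then show that one of them characterizes its graph.

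**Theorem 3.1.** *Consider an $(n-1)$-acyclic problem. Let $P_0\subset P$ be nonempty, compact, and metrizable, and let $S$ be the graph of $\Gamma$ over $P_0$. Then*

(a) *$\Gamma$ is upper semicontinuous on $P$ with nonempty compact values;*

(b) *$S$ has a linking class $\omega$, which can be chosen with $\omega^2=0$ if $n\ge2$ and the problem is $(2n-3)$-acyclic;*

(c) *if $P_0$ is connected, some connected component $A$ of $S$ projects onto $P_0$ and has the property that $H^*(P_0)\to H^*(A)$ is injective;*

(d) *if $P$ is locally path connected, each $\Gamma(p_0)$ has a component every neighborhood of which meets $\Gamma(p)$ for all $p$ sufficiently near $p_0$.*

*Proof.* (a) and (b). By (A2), the projection of $\{(p,x,s):x\in K(p),\ s\in T(x)\}$ onto the graph of $K$ is a closed map. By (1.4), the triples with $R(p,s,x)=\emptyset$ form a closed subset. Hence $\Gamma$ has closed graph, and so it is upper semicontinuous with compact values. This step uses no acyclicity.

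Choose $B$ with $K(P_0)\subset\operatorname{int}B$. By (A2) and (A3), the space
$$\widehat E=\{(p,x,s)\in P_0\times B\times Z:s\in D(p,\Pi(p,x))\}\tag{3.1}$$
is compact. Its part $E$ over $O$ is locally compact and $\sigma$-compact, hence paracompact. The projection $q:E\to O$ is a closed surjection with $(n-1)$-acyclic fibers.

To $(p,x,s)\in E$ assign the nonempty convex set $R(p,s,x)$ if $x\in K(p)$, and $K(p)$ otherwise. By (1.4) and a partition of unity, these sets have a continuous selection $y$. By (1.3), $y(p,x,s)\ne x$. Radial projection of $x-y$ defines $v:E\to\Sigma$. As in Section 2, $v$ is homotopic to $\rho q$ over $P_0\times\Sigma$.

The Vietoris–Begle theorem gives $\omega\in H^{n-1}(O)$ with $q^*\omega=v^*\sigma$. The same theorem over $P_0\times\Sigma$ gives (1.6). If $n\ge2$ and the fibers are $(2n-3)$-acyclic, then $q^*$ is injective in degree $2n-2$. Since $q^*(\omega^2)=v^*(\sigma^2)=0$, we get $\omega^2=0$. Taking $P_0=\{p\}$ shows that $\Gamma(p)\ne\emptyset$.

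(c) Put $W=P_0\times B$ and $u=\delta(\rho^*\sigma)\in H^n(W,P_0\times\Sigma)$. By the Künneth formula, $a\mapsto a\cdot u$ is an isomorphism $H^j(P_0)\to H^{j+n}(W,P_0\times\Sigma)$. By the exact sequences of a pair and a triple, a compact set $L\subset P_0\times\operatorname{int}B$ is linked exactly when $u$ lies in the image of
$$H^n(W,W\setminus L)\longrightarrow H^n(W,P_0\times\Sigma)=\mathbb Qu,\tag{3.2}$$
that is, when this map is nonzero. By excision, the group on the left is additive over finite partitions of $L$ into compact sets. So in any such partition of a linked set, one piece is linked.

If every component of $S$ had an unlinked clopen neighborhood in $S$, compactness would give a finite partition of $S$ into unlinked clopen sets. Hence some component $A$ has only linked clopen neighborhoods. Since $S$ is compact Hausdorff, every open set $V\supset A$ contains such a neighborhood $L$. In particular, $A$ meets every fiber.

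Suppose that $a\in H^*(P_0)$ pulls back to zero on $A$. By continuity of Čech cohomology, it pulls back to zero on some open $V\supset A$. Choose $L\subset V$ as above and a preimage $\tilde u$ of $u$ under (3.2). The excision isomorphism $H^*(W,W\setminus L)\cong H^*(V,V\setminus L)$ shows that $a\cdot\tilde u=0$. Thus $a\cdot u=0$, and $a=0$.

(d) Suppose that the assertion fails at $p_0$. Using clopen neighborhoods as in (c), we can cover $\Gamma(p_0)$ by open sets $V_1,\dots,V_k$ with disjoint closures such that each $V_j$ misses $\Gamma(p)$ for some $p$ arbitrarily near $p_0$. Choose a path connected neighborhood $U$ of $p_0$ with $\Gamma(U)\subset\bigcup_jV_j$. Then choose a path $\gamma:[0,1]\to U$ and numbers $t_j$ with $\Gamma(\gamma(t_j))\cap V_j=\emptyset$. Let $h:X\to[0,1]$ be continuous and equal to $t_j$ on $V_j$.

Apply (b) over the compact metrizable set $\gamma([0,1])$. The map $x\mapsto(\gamma(h(x)),x)$ sends $B$ into $O$. It pulls $\omega$ back to an extension of $\sigma$ over $B$, which is impossible. □

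The proofs of (c) and (d) use only upper semicontinuity and linking classes. They therefore apply also to $\Gamma_w$ in Theorem 2.1. We now come to the main result.

**Theorem 3.2.** *Let $n\ge3$, let $P$ be compact and metrizable, and let $-1\le r\le\infty$. A set $S\subset P\times\mathbb R^n$ is the graph of $\Gamma$ for some $r$-acyclic problem if and only if*

(a) *$S$ is compact, in the case $r\le n-2$;*

(b) *$S$ is compact and has a linking class, in the case $n-1\le r\le2n-4$;*

(c) *$S$ is compact and has a linking class $\omega$ with $\omega^2=0$, in the case $r\ge2n-3$.*

*The problem can always be chosen so that $Y=\mathbb R$, $C\equiv[0,\infty)$, $Z$ is finite dimensional, $K$ is a constant ball, $T$ is a constant compact convex set, and $f$ is continuous and affine in $y$.*

For even $n$, the class $\omega$ has odd degree, so the conditions in (b) and (c) coincide. For odd $n$ they can differ (Example 3.11). Necessity follows from Theorem 3.1 and the first paragraph of its proof. Sufficiency rests on Lemmas 3.3–3.5.

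Call a space $F$ *$r$-torsion* if it is nonempty and path connected and $\pi_j(F)$ is an abelian torsion group for $1\le j\le r$. We use the following results of Serre [19].

- The homotopy groups of a finite simply connected complex are finitely generated.
- If $A$ is simply connected, $r\geq1$, and $\pi_j(A)$ is finite for $j\le r$, then $\widetilde H_j(A;\mathbb Q)=0$ for $j\le r$, and $H_{r+1}(A;\mathbb Q)$ is spanned by spherical classes.
- The group $\pi_j(S^m)$ is finite unless $j=m$, or $m$ is even and $j=2m-1$.

**Lemma 3.3.** *Let $0\le r\le\infty$, and let $F$ be $r$-torsion. Every map $g$ from a finite, possibly empty, CW complex $A$ into $F$ extends over a finite $r$-acyclic CW complex $A'$ containing $A$ as a subcomplex. For finite $r$, the new cells have dimension at most $r+1$. For $r=\infty$, we have $\dim A'\le\max\{\dim A,2\}+1$.*

*Proof.* Let $r$ be finite. Add a vertex if necessary, and add edges to make $A$ connected. The map $g$ extends over them, which settles the case $r=0$.

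For $j=1,\dots,r$ in turn, suppose that the current complex $A$ has finite homotopy groups below degree $j$. Then $\pi_j(A)$ is finitely generated. This is clear for $j=1$, and for $j\ge2$ the universal cover is a finite complex. The image of $\pi_j(A)$ in $\pi_j(F)$ is therefore finite. So the kernel has finite index and is finitely generated. Attach $(j+1)$-cells along cellular representatives of its generators. Then $g$ extends, the lower homotopy groups are unchanged, and $\pi_j$ becomes finite.

Let $A'$ be the resulting complex. Its universal covering is finite, so by transfer it is surjective on rational homology. Serre's theorem, applied to the cover, shows that $A'$ is $r$-acyclic and that $H_{r+1}(A';\mathbb Q)$ is spanned by spherical classes.

For $r=\infty$, put $d=\max\{\dim A,2\}$ and carry out the construction with $d-1$ in place of $r$. We obtain a $(d-1)$-acyclic complex of dimension at most $d$. Choose maps of $S^d$ representing a basis of its rational homology in degree $d$. After passing to nonzero multiples, we may assume that they become null-homotopic in $F$. Attaching $(d+1)$-cells along them gives an $\infty$-acyclic complex over which $g$ extends. □

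**Lemma 3.4.** *Let $S$ be compact, use the notation (1.5), and let $0\le r\le\infty$. Let $N$ be a connected, countable, locally finite simplicial complex containing a triangulation of $\Sigma$ as a subcomplex. Assume that*

(i) *the homotopy fiber $F$ of $\Sigma\subset N$ is $r$-torsion;*

(ii) *$N$ is finite dimensional if $r=\infty$;*

(iii) *$\rho$ extends to a continuous map $\varphi:O\to N$.*

*Then $S$ is the graph of $\Gamma$ for an $r$-acyclic problem of the form described in Theorem 3.2.*

*Proof.* Subdivide $N$ so that no closed simplex of $\Sigma$ contains two antipodal points. For a closed simplex $\tau$ of $N$, let $F_\tau$ be the space of paths in $N$ that start in $\Sigma$ and end in $\tau$. Since $\tau$ is contractible, $F_\tau$ is homotopy equivalent to $F$.

By induction on $\dim\tau$, we construct finite $r$-acyclic complexes $M_\tau$ and compatible maps $h:M_\tau\to F_\tau$ such that
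$$M_\tau\cap M_{\tau'}=M_{\tau\cap\tau'},\qquad M_\emptyset=\emptyset.\tag{3.3}$$
For $\tau\subset\Sigma$, take $M_\tau=\tau$ and let $h$ assign constant paths. For any other $\tau$, the map $h$ already sends the union of the $M_{\tau'}$, over the proper faces $\tau'$ of $\tau$, into $F_\tau$. Apply Lemma 3.3 to this map, using new cells for each $\tau$.

By (3.3), the CW complex $M=\bigcup_\tau M_\tau$ is countable and locally finite. Its dimension is at most $\max\{n-1,r+1\}$ for finite $r$, and at most $\dim N+3$ for $r=\infty$. Thus $M$ is separable, metrizable, and finite dimensional, and there is an embedding $e:M\to[0,1]^l$ for some $l$. Put
$$Z=\mathbb R^n\times\mathbb R^l,\qquad T_0=B\times[0,1]^l,\qquad\iota(z)=(h(z)(0),e(z)).\tag{3.4}$$
Then $\iota$ embeds $M$ in $\Sigma\times[0,1]^l\subset T_0$.

For $a\in N$, let $\tau(a)$ be the simplex spanned by the vertices at which the barycentric coordinates of $a$ are largest. Then $\tau(a')\subset\tau(a)$ for all $a'$ near $a$. Define $G\subset P\times B\times T_0$ by its fibers:
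$$G(p,x)=\begin{cases}T_0,&(p,x)\in S,\\ \iota\big(M_{\tau(\varphi(p,x))}\big),&(p,x)\in O.\end{cases}\tag{3.5}$$
Each fiber is compact and $r$-acyclic, and it contains the fibers over all nearby points. Hence $G$ is closed. Writing $s=(s',s'')\in\mathbb R^n\times\mathbb R^l$, take $K\equiv B$, $T\equiv T_0$, $C\equiv[0,\infty)$, and
$$f(p,s,x,y)=\langle s',y-x\rangle-\operatorname{dist}((p,x,s),G).\tag{3.6}$$
Conditions (A1)–(A4) hold, and $D(p,x)=G(p,x)$. If $(p,x)\in S$, then $s=0$ shows that $x\in\Gamma(p)$.

Suppose that $(p,x)\in O$ and that some $s\in T_0$ makes (3.6) nonnegative for all $y\in B$. Taking $y=x$ gives $s\in G(p,x)$, so $s'\in\Sigma$. Then $x$ minimizes $\langle s',\cdot\rangle$ on $B$, and so $x=-s'\in\Sigma$. It follows that $\varphi(p,x)=x$ and $s'\in\tau(x)$. The smallest simplex containing $x$ lies in $\Sigma$ and contains both $x$ and $s'=-x$. This contradicts the choice of the triangulation. □

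We next choose the complexes $N$, for $n\geq3$. Every countable CW complex is homotopy equivalent to a countable locally finite simplicial complex [20]. Using a simplicial mapping cylinder, we obtain such a complex $N_1\supset\Sigma$ of type $K(\mathbb Q,n-1)$, for which the inclusion induces $\mathbb Z\subset\mathbb Q$ on $\pi_{n-1}$.

Let $N_2$ be the mapping telescope of self-maps of the sphere of degrees $2,3,4,\dots$. We triangulate it as a locally finite $n$-dimensional complex whose first sphere is $\Sigma$. This is the rational sphere, and the following facts are standard [21]. The inclusion $\Sigma\subset N_2$ induces $\pi_j(\Sigma)\to\pi_j(\Sigma)\otimes\mathbb Q$. For even $n$, the space $N_2$ is a $K(\mathbb Q,n-1)$. For odd $n$, it is homotopy equivalent to the homotopy fiber of the cup square
$$K(\mathbb Q,n-1)\longrightarrow K(\mathbb Q,2n-2).\tag{3.7}$$

**Lemma 3.5.** *Let $n\geq 3$. If $S$ has a linking class $\omega$, then $\rho$ extends to a map $O\to N_1$. If also $\omega^2=0$, then $\rho$ extends to a map $O\to N_2$.*

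*Proof.* For metrizable $A$, the group $H^j(A)$ is naturally identified with the set $[A,K(\mathbb Q,j)]$ of homotopy classes [22]. By (1.6), a map $O\to N_1$ representing $\omega$ is homotopic to $\rho$ on $P\times\Sigma$. Borsuk's theorem gives the first assertion. The same argument gives the second for even $n$.

Let $n$ be odd. The fibration sequence of (3.7) shows that the image of $[A,N_2]\to H^{n-1}(A)$ consists of the classes with square zero. It also gives an action of $H^{2n-3}(A)$ on $[A,N_2]$, natural in $A$, whose orbits are the nonempty fibers of this map.

Choose $\varphi_0:O\to N_2$ over $\omega$. By (1.6), some $b\in H^{2n-3}(P\times\Sigma)$ carries the class of $\varphi_0|_{P\times\Sigma}$ to that of $\rho$. The Künneth formula gives
$$b=b_0+b_1\cdot\rho^*\sigma,\qquad b_0\in H^{2n-3}(P),\quad b_1\in H^{n-2}(P).\tag{3.8}$$
Thus $b$ is the restriction of $b_0+b_1\cdot\omega\in H^{2n-3}(O)$. Acting on $\varphi_0$ by this class gives a map whose restriction is homotopic to $\rho$. Borsuk's theorem completes the proof. □

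*Proof of Theorem 3.2.* Only sufficiency remains, and it is enough to treat the largest $r$ in each case. We apply Lemma 3.4, computing the homotopy groups of $F$ from the exact sequence
$$\pi_{j+1}(\Sigma)\to\pi_{j+1}(N)\to\pi_j(F)\to\pi_j(\Sigma)\to\pi_j(N).\tag{3.9}$$
In all three cases $\Sigma$ and $N$ are simply connected, so $F$ is path connected and $\pi_1(F)$ is abelian.

(a) Take $N=B$ and $\varphi(p,x)=x$. Then $F\simeq\Sigma$ is $(n-2)$-torsion.

(b) Take $N=N_1$, with $\varphi$ from Lemma 3.5. We have $\pi_{n-2}(F)=\mathbb Q/\mathbb Z$, the other groups below degree $n$ vanish, and $\pi_j(F)=\pi_j(\Sigma)$ for $j\ge n$. The latter groups are finite for $j\le2n-4$. So $F$ is $(2n-4)$-torsion.

(c) Take the finite dimensional complex $N=N_2$, with $\varphi$ from Lemma 3.5. The kernel and cokernel of $\pi_j(\Sigma)\to\pi_j(\Sigma)\otimes\mathbb Q$ are torsion groups for every $j$. So $F$ is $\infty$-torsion. □

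*Remark 3.6.* For $n\le2$, $r\ge n-1$, and compact metrizable $P$, the graphs are exactly the compact sets with the extension property. Indeed, the integral Čech groups $\widetilde H^0$ and $H^1$ of a compact space are torsion free, so they vanish when the rational ones do. The proof of Theorem 3.1(b) then yields an integral linking class. For $n=1$ this is a locally constant function, and for $n=2$ it is represented by a map to the circle. In both cases $\rho$ extends. The converse is contained in Theorem 2.1.

Over manifolds, linking is the rational form of the spanning property of [13]. In particular, we obtain a converse to Browder's continuation property.

**Corollary 3.7.** *Let $P$ be a compact connected oriented $d$-manifold, possibly with boundary. A compact set $S\subset P\times X$ is linked if and only if*
$$H^d(P,\partial P)\longrightarrow H^d\big(S,S\cap(\partial P\times X)\big)\tag{3.10}$$
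*is injective. If $P=[0,1]$, $n\ge3$, and $r\ge n-1$, then the graphs of $\Gamma$ for $r$-acyclic problems are exactly the compact sets having a component that meets both $\{0\}\times X$ and $\{1\}\times X$.*

*Proof.* Put $V=P\times X$. For compact $L\subset V$, Poincaré–Lefschetz duality gives an isomorphism $H^d(L,L\cap\partial V)\cong H_n(V,V\setminus L;\mathbb Q)$, natural in $L$. Apply it to $S\subset P\times B'$, where $B'$ is a ball slightly smaller than $B$. It identifies the map (3.2) for $L=S$ with the dual of (3.10). This proves the first assertion.

For $P=[0,1]$, the map (3.10) is zero exactly when some locally constant function on $S$ equals $0$ over $0$ and $1$ over $1$. As $S$ is compact, this means that no component meets both ends. Moreover, when $d=1$, the space $O$ is an $(n+1)$-manifold none of whose components is a closed manifold. Since $2n-2\ge n+1$, we have $H^{2n-2}(O)=0$. Now apply Theorem 3.2. □

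**Corollary 3.8.** *In any problem, let $\bar x\in\Gamma_w(p)$. Suppose that the sets $\{s\in T(\bar x):y\notin R(p,s,\bar x)\}$, $y\in K(p)$, are $(n-1)$-acyclic. Then $\bar x\in\Gamma(p)$. This applies if $T(\bar x)$ is convex and $s\mapsto-f(p,s,\bar x,y)$ is properly quasi $C(\bar x)$-convex for every $y\in K(p)$.*

*Proof.* Consider the parameter-free problem on $K(p)$ with constant operator $T(\bar x)$, constant cone $C(\bar x)$, and function $(s,x,y)\mapsto f(p,s,\bar x,y)$. It is $(n-1)$-acyclic. Theorem 3.1(a) gives $s\in T(\bar x)$ with $R(p,s,\bar x)=\emptyset$.

Proper quasiconvexity means that, for $s\in[s_1,s_2]$, we have $f(p,s,\bar x,y)\in f(p,s_i,\bar x,y)+C(\bar x)$ for $i=1$ or $i=2$. It makes the compact sets in the statement convex. They are nonempty because $\bar x\in\Gamma_w(p)$. □

Thus, if the convexity assumptions of [1, Theorem 3.1] hold at the weak solutions, then $\Gamma=\Gamma_w$. Its conclusions (a) and (b) then follow without its conditions (i)–(iii), and the graph over each compact metrizable parameter set has the extension property. The first example below concerns its conclusion (c). The other two separate the classes of graphs found above.

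*Example 3.9.* Let $K\equiv[-1,1]$, $T\equiv\{0\}$, $C\equiv[0,\infty)$, and $f(p,s,x,y)=x(x-y)$. Conditions (i)–(iii) of [1, Theorem 3.1] hold because $T$ is a singleton and $\mathbb R$ is totally ordered. The remaining hypotheses also hold, including the convexity of $f(p,s,x,K(p))+C$. However, $x\in\Gamma(p)$ exactly when $x^2\ge|x|$. So $\Gamma(p)=\{-1,0,1\}$, and [1, Theorem 3.1(c)] is false as stated.

*Example 3.10.* Let $n\ge3$, $X=\mathbb C\times\mathbb R^{n-2}$, $P=S^1$, and
$$S=\{(z^2,(z,0)):|z|=1\}.\tag{3.11}$$
The projection $S\to P$ is a double covering, so (3.10) is injective. By Corollary 3.7 and its proof, $S$ has a linking class with square zero. Hence $S$ is the graph of $\Gamma$ for an $\infty$-acyclic problem.

Suppose that $v:O\to\Sigma$ extended $\rho$. The degree of $v(z^2,\cdot)$ on a small sphere around $(z,0)$ would be an integer $k$ independent of $z$. Additivity of the degree would give $2k=1$. So $S$ lacks the extension property, and it is not the graph of any solution mapping covered by Theorem 2.1.

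*Example 3.11.* Let $n\ge3$ be odd, and let $B$ be the unit ball. Choose $\alpha:S^{2n-3}\to\Sigma$ with nonzero Hopf invariant, such as the Whitehead square of the identity. Put $J=\Sigma\cup_\alpha e^{2n-2}$. The unique class $a\in H^{n-1}(J)$ extending $\sigma$ satisfies $a^2\ne0$.

Let $P=J/\Sigma=S^{2n-2}$, with quotient map $c$. Define $g:J\to B$ as the identity on $\Sigma$ and by $g(tz)=t\alpha(z)$ on the cell. Then $(c,g)$ embeds $J$ in $P\times B$, and the image meets $P\times\Sigma$ exactly in $c(\Sigma)\times\Sigma$. By the Mayer–Vietoris sequence, $a$ and $\rho^*\sigma$ extend to a common class on the finite complex $L=J\cup(P\times\Sigma)$.

Choose an open neighborhood $O$ of $L$ in $P\times B$ that retracts onto $L$, and put $S=(P\times B)\setminus O$. Pulling back by the retraction shows that $S$ is linked. Every linking class restricts to $a$ on $J$ and so has nonzero square. Thus $S$ is the graph of $\Gamma$ for a $(2n-4)$-acyclic problem, but for no $(2n-3)$-acyclic problem.

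The conditions in Theorems 2.1 and 3.2 are preserved when an isolated point is added to the graph. Hence no degree of acyclicity implies lower semicontinuity, and Theorem 3.1(d) answers the question of [1] only in the weaker sense of a stable component. We close with a question suggested by Theorem 3.2. Which graphs occur for $n\ge3$ when acyclicity is taken with coefficients in $\mathbb Z$ or in a finite field?
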